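\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.54cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\dem}{d_{\mathrm{EM}}}
\newcommand{\acc}{\mathsf{acc}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Queries vs Communication for Index-Invariant Properties\\ in the Huge Object Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Huge Object model, an algorithm learns about a distribution over $\zo^n$ by querying a few bits of a few samples. We ask how much is lost by reading bits, as opposed to computing short summaries of entire samples. To this end we consider protocols in which every sample is held in full by a separate party, and the parties broadcast $C$ bits in total.

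We prove that if such a protocol estimates the Earth Mover distance from an index-invariant property up to $\eps$, then a non-adaptive algorithm with $O(C^6/\delta^2)$ queries estimates it up to $\eps+\delta$. This is a query-to-communication lifting theorem for index-invariant estimation that uses no gadget and allows any number of parties.

If the protocol is only an $\eps$-test, we still obtain an $(\eps+\delta)$-estimator, now with $\exp(2^{O(C)}\mathrm{poly}(1/\delta))$ queries. This extends the testing-to-estimation theorem of [Chakraborty et al., 2024] from queries to arbitrary messages, and we show that in this generality a doubly exponential loss is necessary. Finally, for index-invariant properties, constant-query testability is equivalent to estimability from a constant number of fully read samples, but not to testability from a constant number of such samples.
\end{abstract}

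\newpage
\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

Suppose that we wish to analyze a distribution over $\zo^n$ whose samples are too long to be collected in one place. The \emph{Huge Object model} of Goldreich and Ron~\cite{GR23} handles this by letting the algorithm query individual bits of the samples. Distances between distributions are measured by the Earth Mover distance over the normalized Hamming metric. A broad class of properties in this model is that of the \emph{index-invariant} ones~\cite{CFG23}, which are preserved when one permutation of the $n$ indices is applied to all strings. Chakraborty, Fischer, Ghosh, Levi, Mishra and Sen~\cite{CFG24} proved that whenever such a property can be tested with a constant number of queries, the distance from it can also be estimated with a constant number of queries.

Querying is only one way to extract a few bits from a long string. Whoever stores a sample can also hash it, sketch it, or report any other function of it, possibly in response to what was reported about other samples. The general form of such access is an \emph{$(s,C)$-protocol}: each of $s$ parties holds one independent sample in its entirety, the parties share random coins, and they write a total of $C$ bits on a common blackboard. We may always assume that $s\le C$. An algorithm with $q$ queries is a protocol with $C=q$. A streaming algorithm that reads $s$ whole samples, and retains $M$ bits after each of them, is a protocol with $C=sM$.

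Without an invariance assumption, protocols are far stronger than queries. A single party can decide any property of its string with one bit, and an index-invariant example shows that symmetry does not make the comparison trivial either: two parties can check by hashing whether their strings are exactly equal. It is therefore natural to ask whether the limitations of the Huge Object model come from the small amount of information that the algorithm receives, or from the restricted way in which it is obtained. Our main result says that for index-invariant estimation only the amount matters, up to a polynomial.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]\label{thm:main-inf}
Let $\calP$ be an index-invariant property of distributions over $\zo^n$. If an $(s,C)$-protocol with $s\le C$ estimates the distance from $\calP$ up to $\eps$, then for every $\delta\in(0,1)$ a non-adaptive algorithm estimates it up to $\eps+\delta$ using $O(s)$ samples and $O(s^3C^2/\delta^2)$ queries to each. In particular, $O(C^6/\delta^2)$ queries suffice.
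\end{theorem}

The theorem holds for every $n$, and $C$ may depend on $n$. It turns every query lower bound for estimating the distance from an index-invariant property into a communication lower bound, at a slightly better accuracy. The proof is a simulation that works for worst-case inputs, so it also applies to multiparty communication problems that involve no distribution (Corollary~\ref{cor:lifting}).

A test, unlike an estimator, may rely on exact features of the samples that disappear under the slightest perturbation. Such tests turn out to be much stronger than queries, but only by an amount that is independent of $n$.

\begin{theorem}[Informal statement of Theorems~\ref{thm:test} and~\ref{thm:lower}]\label{thm:test-inf}
If an index-invariant property has an $\eps$-test that communicates $C$ bits, then the distance from it can be estimated up to $\eps+\delta$ with $\exp(2^{O(C)}\mathrm{poly}(1/\delta))$ queries. Conversely, for every fixed $\eps$ and large $C$, there is an index-invariant property which, for infinitely many $n$, has an $\eps$-test with $C$ bits and requires $2^{2^{\Omega(C/\log^2C)}}$ queries even for a $\frac1{25}$-test.
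\end{theorem}

Taking $C=q$ recovers the theorem of~\cite{CFG24}, with one exponential fewer in $q$ than in its formal statement. We also determine what happens when only the number of samples is bounded. The following table lists the number of queries that suffice for estimation in each case, for fixed accuracy parameters.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
The given algorithm uses & It is an estimator & It is a test\\ \hline
$C$ bits of communication & $O(C^6)$ & $2^{2^{O(C)}}$\\
$s$ samples, read in full & $2^{O(s^2)}$ & no bound independent of $n$
\end{tabular}
\end{center}

Thus the index-invariant properties that are testable with a constant number of queries have a description that does not mention queries. They are exactly those whose distance can be estimated from a constant number of samples in the classical sampling model (Corollary~\ref{cor:char}).

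\subsection{Technical overview}

We view the $s$ samples as the rows of an $s\times n$ matrix. A party sees a row, while the algorithm of Theorem~\ref{thm:main-inf} sees a few columns. Up to a permutation, the matrix is determined by the distribution of its columns, but learning this distribution takes about $2^s$ columns. Our task is to show that a short protocol cannot exploit this exponential amount of information.

\subsubsection{Blurring and coalescence}

We first \emph{blur} the input. Every party overwrites the same $\delta n$ indices with independent bits of a private random bias, and the columns are then shuffled. This changes the distance from $\calP$ by at most $\delta$.

Next we repeatedly choose two random unblurred columns and copy one over the other. After $O(n^2/m)$ steps it is likely that at most $m$ of the original columns survive. The resulting matrix can then be built with $m$ queries per row, and the protocol can be run on it. Let $A(u,u')$ be the probability of some output event when the two chosen columns equal $u$ and $u'$. One step changes this probability, in expectation, by
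\[\tfrac12\big(A(u,u)+A(u',u')-A(u,u')-A(u',u)\big).\]
It therefore suffices to bound every such second difference by $\mathrm{poly}(C/\delta)/n^2$.

\subsubsection{Planted columns}

To prove this bound we regard $u$ and $u'$ as planted at random locations among the blurred columns. Without them the rows are independent, and they stay independent given any partial transcript. Planting multiplies the probability of a transcript by a product of $s$ factors, one per party, and we expand this product.

The linear terms record that a party may notice a change in the weight of its own row. The random biases hide this change, which we express through integration by parts. The higher terms are controlled by the level-one and level-two inequalities of Boolean analysis, as long as the transcript says little about the planted locations. When it says a lot, the product may be exponential in $s$. We avoid this loss by stopping at the first bit after which one of the locations, or their pair, stands out. A bit changes only one factor, so at that moment the product is still bounded by a constant. If one location stands out, we fix its contents and repeat the argument for the other.

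\subsubsection{From a test to an estimator}

Blurring may destroy the completeness of a test, so Theorem~\ref{thm:test-inf} needs a different argument. The protocol defines a map $\Phi$ from strings to a Euclidean space, such that its acceptance probability is a Lipschitz function of the mean of $\Phi$. By duality, the distance from $\calP$ is then approximately determined by the expectations of the \emph{envelopes} $e_h(x)=\min_y\{d_H(x,y)+\langle h,\Phi(y)\rangle\}$.

Index-invariance lets us replace $\langle h,\Phi(y)\rangle$ by a function of the intersection sizes of $y$ with a bounded number of fixed strings. This function may be arbitrarily discontinuous. However, the Steinitz lemma shows that small errors in intersection sizes can be corrected exactly by flipping few bits. Consequently an envelope varies along only boundedly many directions, and its expectation is preserved by a weak regularity approximation of the input.

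For the lower bound we observe that the exact Hamming weight of a sample can store a long piece of advice at a negligible cost in distance. A party reads this advice for free, whereas a query algorithm does not notice it.

\subsection{Relation to prior works}

Distance estimation was introduced in~\cite{PRR06}. It does not follow from testability for general string properties~\cite{FF06}, but does for dense graph properties~\cite{FN07}, where Carenini and Seth~\cite{CS26} recently made the loss polynomial. These results, and that of~\cite{CFG24}, start from a test that makes queries. Our doubly exponential lower bound starts from a protocol, and says nothing about the optimal loss for tests that make queries. Distribution testing with bounded communication or memory has been studied for specific problems such as uniformity testing, see~\cite{ACT20,DGKR19}.

Communication lower bounds are a standard source of query lower bounds in property testing~\cite{BBM12}. Lifting theorems go in the opposite direction, typically by composing every input bit with a gadget~\cite{GPW20,CFK19}. Here symmetry and tolerance to small changes take the place of the gadget. The closest work that we know of is by Ghazi, Kamath and Sudan~\cite{GKS16}, who determine the two-party communication complexity of permutation-invariant functions up to a polynomial and an additive $O(\log n)$; see~\cite{HY26} for quantum communication, and~\cite{CR12,HLPS19} for tight bounds on estimating a Hamming distance or a correlation. For two binary strings a permutation-invariant function depends on just three numbers, and the problem is to find the precision to which they can be computed. With $s$ strings there are $2^s-1$ such numbers, and the content of Theorem~\ref{thm:main-inf} is that its bound is polynomial in $s$.

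Several of our tools have earlier sources. Replacing a random permutation by a random function with a small range is an idea of Zhandry~\cite{Zha12} and Chailloux~\cite{Cha19} from quantum query complexity. Our copying process is the Moran model~\cite{Mor58}, analyzed backwards in time as in Kingman's coalescent~\cite{Kin82}. Level inequalities were applied to protocols in~\cite{GKK08}, and biases were tracked along a protocol tree in~\cite{GSTW23}. Our lemma on one planted column is in the spirit of the information-theoretic bounds of~\cite{Jay09,BGM16}; the lemma on two columns is the main new ingredient.

In the proof of Theorem~\ref{thm:test-inf}, the Euclidean embedding of a protocol follows~\cite{LS09}. Replacing membership by a penalty and then sparsifying by a potential argument is also the plan of~\cite{CS26}. The use of the Steinitz lemma follows Eisenbrand and Weismantel~\cite{EW20}, and the regularity and sampling lemmas adapt~\cite{FK99,GGR98,AFKK03}. Hiding a proof inside the input comes from~\cite{FF06}, and proofs for distribution properties were studied in~\cite{CG18}.

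\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the models. Section~\ref{sec:planted} bounds the second differences of a blurred protocol, and Section~\ref{sec:sim} derives the simulation and Theorem~\ref{thm:main-inf}. Section~\ref{sec:test}, which is independent of these two sections, converts testing protocols into estimators. Section~\ref{sec:lower} contains the lower bounds and the characterization of constant-query testability.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributions and distances}

We write $[n]=\{1,\ldots,n\}$, let $|x|$ be the Hamming weight of $x$, and let $d_H(x,y)$ be the fraction of indices on which $x$ and $y$ differ. Constants in asymptotic notation are absolute unless stated otherwise.

The \emph{Earth Mover distance} $\dem(\mu,\nu)$ between distributions over $\zo^n$ is the minimum of $\E[d_H(x,y)]$ over all couplings $(x,y)$ of $\mu$ and $\nu$. A \emph{property} $\calP$ specifies for every $n$ a nonempty compact set of distributions over $\zo^n$, and $\dem(\mu,\calP)$ is the distance from $\mu$ to this set. For a permutation $\pi$ of $[n]$, we let $\mu_\pi$ be the distribution of a sample from $\mu$ after its indices are permuted by $\pi$.

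\begin{definition}[Index-invariance]
A property $\calP$ is \emph{index-invariant} if $\mu\in\calP$ implies $\mu_\pi\in\calP$ for all $\pi$. A real function $F$ of distributions over $\zo^n$ is an \emph{admissible parameter} if $F(\mu_\pi)=F(\mu)$ and $|F(\mu)-F(\nu)|\le\dem(\mu,\nu)$ for all $\mu,\nu,\pi$.
\end{definition}

The distance from an index-invariant property is an admissible parameter.

\subsection{The testing models}

\begin{definition}[Tests and estimators]
An \emph{$(\eps_1,\eps_2)$-tolerant test} for $\calP$ accepts with probability at least $2/3$ if $\dem(\mu,\calP)\le\eps_1$, and rejects with probability at least $2/3$ if $\dem(\mu,\calP)>\eps_2$. An \emph{$\eps$-test} is a $(0,\eps)$-tolerant test. An \emph{$\eps$-estimator} for $F$ outputs, with probability at least $2/3$, a number within $\eps$ of $F(\mu)$. An estimator for $\calP$ is an estimator for $\dem(\cdot,\calP)$.
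\end{definition}

A \emph{query algorithm} draws independent samples from $\mu$ and is charged for every bit of them that it reads. This is the Huge Object model. We do not restrict running time in any model.

\begin{definition}[Protocol]
A deterministic \emph{$(s,C)$-protocol} is a binary tree of depth at most $C$. Every internal node specifies a party $i\in[s]$ and a function $\zo^n\to\zo$, whose value on the string of party $i$ selects the next node. Every leaf specifies an output. A general $(s,C)$-protocol is a distribution over deterministic ones. To run it on $\mu$, we give the parties independent samples from $\mu$.
\end{definition}

The inputs that reach a node form a product set $S_1\times\cdots\times S_s$, and moving to a child changes only the factor of the speaking party. \textbf{We assume throughout that $1\le s\le C$.} For inputs drawn from a distribution this loses nothing, since renaming the parties in the order in which they first speak does not change the distribution of the output.

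\subsection{Some useful inequalities}

We use Hoeffding's inequality: a sum of $m$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(m\ell^2))$. We also use the fact that the empirical distribution of $m$ draws from a distribution on $K$ points has expected variation distance at most $\sqrt{K/m}$ from it. The next lemma is standard.

\begin{lemma}[Level inequalities]\label{lem:level}
Let $x_1,\ldots,x_N\in\{\pm1\}$ be independent with mean $\theta\in[-\frac12,\frac12]$, and let $\chi_j=(x_j-\theta)/(1-\theta^2)$. Let $S$ be an event of probability $\rho>0$, which may also depend on other variables. Then for $d\in\{1,2\}$,
\[\sum_{I\subseteq[N],\,|I|=d}\E\Big[\prod_{j\in I}\chi_j\;\Big|\;S\Big]^2=O\big(\ln^d(e/\rho)\big).\]
\end{lemma}

\begin{proof}
Let $c_I$ be the conditional expectations above and let $f=\sum_Ic_I\prod_{j\in I}\chi_j$. For $q\ge2$, hypercontractivity for bits whose two values have probability at least $1/4$ gives $\|f\|_q\le(4q)^{d/2}\|f\|_2$, see~\cite[Chapter 10]{OD14}. Also $\|f\|_2^2\le(4/3)^d\sum_Ic_I^2$. By H\"older's inequality $\sum_Ic_I^2=\E[f\mid S]\le\rho^{-1/q}\|f\|_q$. Take $q=2\ln(e/\rho)$.
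\end{proof}

\begin{lemma}[Steinitz lemma~\cite{GS80}]\label{lem:steinitz}
For every norm on $\mathbb R^r$, a finite family of vectors of norm at most $1$ whose sum is zero can be ordered so that all partial sums have norm at most $r$.
\end{lemma}

\section{Blurring, planted columns and second differences}\label{sec:planted}

In this section and the next one bits take the values $\pm1$, and the input of a protocol is a fixed matrix whose row $i$ is held by party $i$.

\begin{definition}[Blurring]
Fix $\delta\in(0,1)$ and let $D=\lfloor\delta n\rfloor$. To \emph{blur} a string, draw $\theta\in[-\frac12,\frac12]$ with density $p(\theta)=30(\frac14-\theta^2)^2$, and replace the last $D$ bits by independent bits of mean $\theta$. For a protocol $\Pi$ and a matrix $X$, let $\Pi^\delta(X)$ be the output of $\Pi$ after the rows of $X$ are blurred independently and its columns are then put in a uniformly random order.
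\end{definition}

The distribution of $\Pi^\delta(X)$ depends only on the first $n-D$ columns of $X$, and not on their order. The goal of this section is the following lemma.

\begin{lemma}[Second differences]\label{lem:second}
Let $\Pi$ be an $(s,C)$-protocol and suppose that $1\le D\le n-2$. Fix a set of outputs, and fix all but two of the first $n-D$ columns of $X$. Let $A(u,u')$ be the probability that $\Pi^\delta(X)$ lies in the set when the two remaining columns are $u$ and $u'$. Then for all $u_1,u_2,u_1',u_2'\in\{\pm1\}^s$,
\[\big|A(u_1,u_1')-A(u_1,u_2')-A(u_2,u_1')+A(u_2,u_2')\big|=O(s^3C^2/D^2).\]
\end{lemma}

We first study the effect of planting columns when the biases are fixed, and then average over the biases in Section~\ref{ssec:second}.

\subsection{Biases along the protocol tree}

Fix a deterministic $(s,C)$-protocol on $s\times N$ matrices $(x_{ij})$, and fix $\theta\in[-\frac12,\frac12]^s$. We identify a node $v$ with the event that it is reached. The letter $\tau$ denotes a leaf, and $\tau\preceq v$ means that $\tau$ is in the subtree of $v$.

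A \emph{background} with \emph{free set} $J\subseteq[N]$ is a distribution $P$ on matrices with independent entries, such that $x_{ij}$ has mean $\theta_i$ for all $j\in J$. The means in the other columns are arbitrary. For $j\in J$ and $w\in[-1,1]^s$, let $P^{j\leftarrow w}$ be obtained by changing the means of column $j$ to $w$. We define $P^{j\leftarrow w,k\leftarrow w'}$ likewise for distinct $j,k\in J$.

Put $\chi_{ij}=(x_{ij}-\theta_i)/(1-\theta_i^2)$. Changing the mean of $x_{ij}$ from $\theta_i$ to $w_i$ multiplies probabilities by
\[\frac{1+w_ix_{ij}}{1+\theta_ix_{ij}}=1+(w_i-\theta_i)\chi_{ij}\in[0,4].\]
In particular, nodes with $P(v)=0$ also have probability zero after planting, and we ignore them. For the other nodes and distinct $j,k\in J$, define
\begin{gather*}
g_{ij}(v)=\E_P[\chi_{ij}\mid v],\qquad h_{ijk}(v)=\E_P[\chi_{ij}\chi_{ik}\mid v],\\
\alpha_j(v)=2\sum_i|g_{ij}(v)|,\qquad\beta_{jk}(v)=4\sum_i|h_{ijk}(v)|,\qquad\lambda(v)=C+\ln\frac1{P(v)}.
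\end{gather*}
The rows are independent given $v$. Hence, writing $a=w-\theta$ and $b=w'-\theta$,
\begin{equation}\label{eq:product}
P^{j\leftarrow w,k\leftarrow w'}(v)=P(v)\prod_{i=1}^s\big(1+a_ig_{ij}(v)+b_ig_{ik}(v)+a_ib_ih_{ijk}(v)\big).
\end{equation}
Here $|a_i|,|b_i|\le2$, and every factor lies in $[0,16]$. The formula for $P^{j\leftarrow w}(v)$ is the same with the terms involving $b$ removed. We call the pair $(j,k)$ \emph{light at $v$} if $\alpha_j(v),\alpha_k(v),\beta_{jk}(v)\le1$. All pairs are light at the root. Set $\kappa=16e^3$.

\begin{lemma}\label{lem:basic}
The following hold for every background $P$ and node $v$, where $j,k$ range over the free set.
\begin{enumerate}
\item[(a)] $\sum_j\alpha_j(v)^2=O(s\lambda(v))$ and $\sum_{j\ne k}\beta_{jk}(v)^2=O(s\lambda(v)^2)$.
\item[(b)] If $f$ is $\alpha_j$ or $\beta_{jk}$, then $P(v)f(v)^2\le\sum_{\tau\preceq v}P(\tau)f(\tau)^2$.
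\item[(c)] $\sum_{\tau\preceq v}P(\tau)\lambda(\tau)\le2P(v)\lambda(v)$, and $\sum_\tau P(\tau)\lambda(\tau)^2=O(C^2)$.
\item[(d)] If $\alpha_j\le1$ at the parent of $v$, then $P^{j\leftarrow w}(v)\le\kappa P(v)$ for all $w$. If $(j,k)$ is light at the parent of $v$, then $P^{j\leftarrow w,k\leftarrow w'}(v)\le\kappa P(v)$ for all $w,w'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $v=S_1\times\cdots\times S_s$ and let $\rho_i$ be the probability of $S_i$. Then $\sum_i\ln(e/\rho_i)\le\lambda(v)$, since $s\le C$. Apply Lemma~\ref{lem:level} to each row, and use $\alpha_j^2\le4s\sum_ig_{ij}^2$ and $\beta_{jk}^2\le16s\sum_ih_{ijk}^2$.

Item (b) is Jensen's inequality, as $g_{ij}(v)$ and $h_{ijk}(v)$ are the $P$-averages of their values on the leaves below $v$.

The first part of (c) holds because the leaf has entropy at most $C$ given $v$. The second holds because the leaves with $P(\tau)<e^{-C-t}$ have total probability at most $e^{-t}$.

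For (d), consider~\eqref{eq:product}. The factors of the parties that do not speak at the parent are the same at $v$ as at the parent. By $1+t\le e^t$, their product is at most $e^3$. The remaining factor is at most $16$.
\end{proof}

For a multilinear function $f$ on $[-1,1]^s$ and a point $u$ of this cube, we write its expansion around $\theta$ as
\[f(u)=f(\theta)+L_uf+R_uf,\qquad\text{where}\quad L_uf=\sum_i(u_i-\theta_i)\,\partial_if(\theta).\]
Let $\theta^{(i)}$ be $\theta$ with its $i$-th entry replaced by $u_i$. By multilinearity, the remainder is
\begin{equation}\label{eq:weight}
R_uf=f(u)+(s-1)f(\theta)-\sum_if(\theta^{(i)}).
\end{equation}
This is a signed combination of values of $f$ whose coefficients have total absolute value $2s$. We write $R^j_uP(\tau)$ for the remainder of $w\mapsto P^{j\leftarrow w}(\tau)$. Similarly, $R^j_uR^k_{u'}P(\tau)$ is obtained from $P^{j\leftarrow w,k\leftarrow w'}(\tau)$ by taking the remainder in both $w$ and $w'$. The two operations commute.

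\subsection{One planted column}

We state the next lemma for a subtree and a general background, because it will also be applied after another column has been planted.

\begin{lemma}\label{lem:one}
Let $P$ be a background, $J'$ a subset of its free set, $v_0$ a node, and $u\in[-1,1]^s$. Suppose that $\rho\in(0,1]$ satisfies $P(v_0)\le\rho$, and $P^{k\leftarrow u}(v_0)\le\rho$ for all $k\in J'$. Then
\[\sum_{k\in J'}\sum_{\tau\preceq v_0}|R^k_uP(\tau)|=O\big(s\rho\,(C+\ln(1/\rho))\big).\]
\end{lemma}

\begin{proof}
We may assume $P(v_0)>0$. Fix $k$ and $\tau$ and write $\alpha=\alpha_k(\tau)$. If $\alpha\le1$, then expanding~\eqref{eq:product} gives $|R^k_uP(\tau)|\le P(\tau)(e^\alpha-1-\alpha)\le P(\tau)\alpha^2$. If $\alpha>1$, then
\[|R^k_uP(\tau)|\le P^{k\leftarrow u}(\tau)+P(\tau)(1+\alpha)\le P^{k\leftarrow u}(\tau)+2P(\tau)\alpha^2.\]
So the inner sum is at most $2M_k+W_k$, where
\[M_k=\sum_{\tau\preceq v_0}P(\tau)\alpha_k(\tau)^2,\qquad W_k=\sum_{\tau\preceq v_0:\ \alpha_k(\tau)>1}P^{k\leftarrow u}(\tau).\]
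By items (a) and (c) of Lemma~\ref{lem:basic}, $\sum_kM_k=O(sP(v_0)\lambda(v_0))$.

Suppose that $\alpha_k(v_0)\le1$. For every leaf counted in $W_k$, consider the first node $v$ with $\alpha_k(v)>1$ on the path from $v_0$ to it. By items (d) and (b),
\[P^{k\leftarrow u}(v)\le\kappa P(v)\le\kappa\sum_{\tau\preceq v}P(\tau)\alpha_k(\tau)^2.\]
These nodes have disjoint subtrees, so $W_k\le\kappa M_k$.

By item (a), there are $O(s\lambda(v_0))$ indices $k$ with $\alpha_k(v_0)>1$. For each such $k\in J'$ we have $W_k\le P^{k\leftarrow u}(v_0)\le\rho'$, where $\rho'=\min\{\rho,4^sP(v_0)\}$.

As $P(v_0)\le\rho'$, the whole sum is $O(s\rho'\lambda(v_0))$. Moreover, $\lambda(v_0)\le C+s\ln4+\ln(1/\rho')\le3(C+\ln(1/\rho'))$. The lemma follows because $t(C+\ln(1/t))$ is increasing on $(0,1]$.
\end{proof}

\subsection{Two planted columns}

\begin{lemma}\label{lem:two}
Let $P$ be the background in which all $N$ columns are free. For all $u,u'\in[-1,1]^s$,
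\[\sum_{j\ne k}\sum_\tau|R^j_uR^k_{u'}P(\tau)|=O(s^3C^2).\]
\end{lemma}

\begin{proof}
We cover the triples $(j,k,\tau)$ by three cases. The items cited below are those of Lemma~\ref{lem:basic}.

\medskip\noindent\emph{Case 1: $(j,k)$ is light at every node on the path to $\tau$.}
Let $a=u-\theta$ and $b=u'-\theta$, and evaluate all quantities at $\tau$. By~\eqref{eq:product}, $R^j_uR^k_{u'}P(\tau)/P(\tau)$ is the sum of the coefficients of those monomials of
\[\prod_i\big(1+z\,a_ig_{ij}+z'\,b_ig_{ik}+zz'\,a_ib_ih_{ijk}\big)\]
that have degree at least two in both $z$ and $z'$. In absolute value, the coefficients of this polynomial are at most those of $\exp(z\alpha_j+z'\alpha_k+zz'\beta_{jk})$. Every relevant term of the latter is divisible by $\alpha_j^2\alpha_k^2$, by $\alpha_j\alpha_k\beta_{jk}$ or by $\beta_{jk}^2$. Since $(j,k)$ is light at $\tau$, we get
\[|R^j_uR^k_{u'}P(\tau)|\le e^3P(\tau)(\alpha_j\alpha_k+\beta_{jk})^2.\]
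By items (a) and (c), these triples contribute $\sum_\tau P(\tau)\cdot O(s^2\lambda(\tau)^2)=O(s^2C^2)$.

\medskip
For every other triple, let $v$ be the first node on the path to $\tau$ at which $(j,k)$ is not light. We call $v$ a \emph{stopping node} of $(j,k)$. The stopping nodes of a pair have disjoint subtrees, and by item (d) they satisfy
\begin{equation}\label{eq:stop}
P^{j\leftarrow w,k\leftarrow w'}(v)\le\kappa P(v)\qquad\text{for all }w,w'\in[-1,1]^s.
\end{equation}

\noindent\emph{Case 2: $\beta_{jk}(v)>1$.}
Using~\eqref{eq:weight} in both columns, then~\eqref{eq:stop} and item (b), we obtain
\[\sum_{\tau\preceq v}|R^j_uR^k_{u'}P(\tau)|\le4s^2\kappa P(v)\le4s^2\kappa\sum_{\tau\preceq v}P(\tau)\beta_{jk}(\tau)^2.\]
Summing over $(j,k)$ and $v$ gives $O(s^3C^2)$, by items (a) and (c).

\medskip\noindent\emph{Case 3: $\alpha_j(v)>1$ or $\alpha_k(v)>1$.}
By symmetry we consider only $\alpha_j(v)>1$. Then $v$ belongs to the set $V_j$ of nodes at which $\alpha_j$ exceeds $1$ for the first time. This set does not depend on $k$, and its members have disjoint subtrees.

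Fix $j$ and $v\in V_j$, and let $J'$ be the set of all $k$ for which $v$ is a stopping node of $(j,k)$. By~\eqref{eq:weight}, $R^j_uP$ is a signed combination, of total weight $2s$, of backgrounds $Q=P^{j\leftarrow w}$ with free set $[N]\setminus\{j\}$. By item (d) and~\eqref{eq:stop}, each such $Q$ satisfies the assumptions of Lemma~\ref{lem:one} with the vector $u'$, the node $v_0=v$ and $\rho=\min\{1,\kappa P(v)\}$. Therefore, with $\lambda$ still defined by $P$,
\[\sum_{k\in J'}\sum_{\tau\preceq v}|R^j_uR^k_{u'}P(\tau)|=O\big(s^2P(v)\lambda(v)\big)=O\Big(s^2\sum_{\tau\preceq v}P(\tau)\alpha_j(\tau)^2\lambda(\tau)\Big).\]
The last step uses $\alpha_j(v)>1$, item (b), and $\lambda(v)\le\lambda(\tau)$. Summing over $j$ and $v\in V_j$, and applying items (a) and (c), again gives $O(s^3C^2)$.
\end{proof}

\subsection{Averaging over the biases}\label{ssec:second}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
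Condition on the coins of $\Pi$ and on the positions to which the $n-D-2$ fixed columns are moved. Hard-wiring these columns leaves a deterministic protocol on $N=D+2$ columns, which does not depend on $u$, $u'$ or the biases. Call a leaf accepting if its output lies in the given set. It suffices to prove the bound under this conditioning.

Let $G(w_1,\ldots,w_N)$ be the acceptance probability when the entries are independent and the columns have mean vectors $w_1,\ldots,w_N$, placed in a uniformly random order. This function is multilinear in the entries and symmetric in its $N$ arguments. Define
\[G_2(w,w';\theta)=G(w,w',\theta,\ldots,\theta),\quad G_1(w;\theta)=G(w,\theta,\ldots,\theta),\quad G_0(\theta)=G(\theta,\ldots,\theta).\]
Then $A(u,u')=\E_\theta[G_2(u,u';\theta)]$, where the entries of $\theta$ are independent with density $p$. We use $\partial_i$ and $\partial'_l$ for derivatives in $w_i$ and $w'_l$. By symmetry and the chain rule,
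\begin{align}
\frac{\partial G_1}{\partial\theta_l}(w;\theta)&=(N-1)\,\partial'_lG_2(w,\theta;\theta),\label{eq:chain1}\\
\frac{\partial^2G_0}{\partial\theta_i\partial\theta_l}(\theta)&=N(N-1)\,\partial_i\partial'_lG_2(\theta,\theta;\theta)+N\,\partial_i\partial_lG_1(\theta;\theta).\label{eq:chain2}
\end{align}

We record two estimates. Let $r(\theta)=R_uG_1(\cdot\,;\theta)$. Since $G_1(w;\theta)$ is the average over $j$ of the acceptance probability under $P^{j\leftarrow w}$, for all $\theta\in[-\frac12,\frac12]^s$ we have
\begin{equation}\label{eq:first}
|r(\theta)|=O(sC/N),\qquad\sum_{i,l}|\partial_i\partial_lG_1(\theta;\theta)|\le\frac1N\sum_\tau P(\tau)\sum_j\alpha_j(\tau)^2=O(sC/N).
\end{equation}
The first is Lemma~\ref{lem:one} at the root with $\rho=1$. The second follows from~\eqref{eq:product} and Lemma~\ref{lem:basic}.

Next, $p$ and $p'$ vanish at $\pm\frac12$. If $f$ is a polynomial with $|f|\le M$ on $[-\frac12,\frac12]^s$, then integrating by parts once or twice gives
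\begin{equation}\label{eq:parts}
\Big|\E_\theta\Big[(u'_l-\theta_l)\frac{\partial f}{\partial\theta_l}\Big]\Big|=O(M),\qquad
\Big|\E_\theta\Big[(u_i-\theta_i)(u'_l-\theta_l)\frac{\partial^2f}{\partial\theta_i\partial\theta_l}\Big]\Big|=O(M).
\end{equation}
This includes the case $i=l$, and the constants do not depend on $s$.

Now expand $G_2(u,u';\theta)$ around $\theta$ in each of its first two arguments, into a constant part, a linear part and a remainder. Five of the nine resulting terms contain a constant part. Each of them depends on at most one of $u,u'$, and so cancels in the second difference. We bound the expectations of the other four.

\medskip\noindent\emph{Two remainders.} By Lemma~\ref{lem:two}, $|R_uR_{u'}G_2|=O(s^3C^2/N^2)$ for every $\theta$.

\medskip\noindent\emph{A remainder and a linear part.} The two such terms are symmetric, so consider $R_uL_{u'}G_2$. Differentiating $r(\theta)=G_1(u;\theta)-G_1(\theta;\theta)-\sum_i(u_i-\theta_i)\partial_iG_1(\theta;\theta)$ gives
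\[\frac{\partial r}{\partial\theta_l}=R_u\Big[\frac{\partial G_1}{\partial\theta_l}(\cdot\,;\theta)\Big]-\sum_i(u_i-\theta_i)\,\partial_i\partial_lG_1(\theta;\theta).\]
Together with~\eqref{eq:chain1}, this yields
\[R_uL_{u'}G_2=\frac1{N-1}\sum_l(u'_l-\theta_l)\Big(\frac{\partial r}{\partial\theta_l}+\sum_i(u_i-\theta_i)\,\partial_i\partial_lG_1(\theta;\theta)\Big).\]
By~\eqref{eq:first} and~\eqref{eq:parts}, its expectation is $O(s^2C/N^2)$ in absolute value.

\medskip\noindent\emph{Two linear parts.} By~\eqref{eq:chain2},
\[L_uL_{u'}G_2=\sum_{i,l}(u_i-\theta_i)(u'_l-\theta_l)\Big(\frac1{N(N-1)}\frac{\partial^2G_0}{\partial\theta_i\partial\theta_l}-\frac{\partial_i\partial_lG_1(\theta;\theta)}{N-1}\Big).\]
As $0\le G_0\le1$, the same two estimates bound its expectation by $O((s^2+sC)/N^2)$ in absolute value.
\end{proof}

\section{Simulating a protocol with queries}\label{sec:sim}

\subsection{The simulation procedure}

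The procedure \textsf{Coalesce} (Figure~\ref{fig:coalesce}) builds a matrix with few distinct columns and runs the blurred protocol on it. For $\varphi:[n']\to[n']$, we let $X\circ\varphi$ be the matrix whose $j$-th column is column $\varphi(j)$ of $X$.

\begin{figure}[ht]
\begin{framed}
\noindent Procedure $\textsf{Coalesce}(\Pi,\delta,\gamma)$

\smallskip\noindent\textbf{Input:} An $(s,C)$-protocol $\Pi$, parameters $\delta,\gamma\in(0,1)$, and query access to an $s\times n$ matrix $X$.

\noindent\textbf{Output:} An approximate sample of $\Pi^\delta(X)$.
\begin{enumerate}
\item Let $n'=n-\lfloor\delta n\rfloor$ and $m=\lceil c\,s^3C^2/(\delta\gamma)^2\rceil$, for a large absolute constant $c$. Let $\varphi$ be the identity on $[n']$.
\item If $n'>m$, repeat the following $t=\lceil2n^2/(\gamma m)\rceil$ times: draw a uniformly random ordered pair of distinct $j,k\in[n']$, and set $\varphi(k)\leftarrow\varphi(j)$.
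\item If the image of $\varphi$ has more than $m$ elements, replace $\varphi$ by a constant map.
\item Query the columns of $X$ in the image of $\varphi$, and \textbf{return} $\Pi^\delta(X\circ\varphi)$.
\end{enumerate}
\end{framed}
\caption{The \textsf{Coalesce} procedure.}\label{fig:coalesce}
\end{figure}

\begin{theorem}[Simulation]\label{thm:sim}
The procedure $\textsf{Coalesce}(\Pi,\delta,\gamma)$ non-adaptively reads $O(s^3C^2/(\delta\gamma)^2)$ columns. For every matrix $X$, its output is within variation distance $\gamma$ of $\Pi^\delta(X)$.
\end{theorem}

\begin{proof}
The query bound is immediate, and if $n'\le m$ then the simulation is exact. Assume $n'>m$. Then $\delta n\ge1$, so $D=\lfloor\delta n\rfloor\ge\delta n/2$, and $t\le3n^2/(\gamma m)$.

Fix a set of outputs, and follow the probability that $\Pi^\delta(X\circ\varphi)$ lies in it during Step 2. Condition on the current $\varphi$ and on the unordered pair $\{j,k\}$ drawn next, and let $u,u'$ be the corresponding columns of $X\circ\varphi$. With equal probability they become $u,u$ or $u',u'$. In the notation of Lemma~\ref{lem:second} we have $A(u,u')=A(u',u)$, so the expected change is
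\[\tfrac12\big(A(u,u)-A(u,u')-A(u',u)+A(u',u')\big).\]
By that lemma, the total expected change over $t$ steps has absolute value $O(ts^3C^2/D^2)=O(s^3C^2/(\gamma\delta^2m))$. This is at most $\gamma/2$ if $c$ is large enough.

It remains to show that Step 3 changes $\varphi$ with probability at most $\gamma/2$. After Step 2 we have $\varphi=f_1\circ\cdots\circ f_t$, where the maps $f_i$ are independent, and each sends its $k$ to its $j$ and fixes all other points. The image of $\varphi$ is obtained by applying $f_t,f_{t-1},\ldots,f_1$ to $[n']$ in this order. Such a map reduces the size of a set of size $\ell$ by one with probability $\ell(\ell-1)/(n'(n'-1))$, and otherwise preserves its size. The expected number of maps needed to reach size $m$ is therefore at most $\sum_{\ell>m}n^2/(\ell(\ell-1))=n^2/m$. Markov's inequality completes the proof.
\end{proof}

\subsection{The estimation algorithm}

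\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $s\le C$. If an admissible parameter $F$ has an $(s,C)$-protocol that is an $\eps$-estimator, then $F$ has a non-adaptive $(\eps+\delta)$-estimator that takes $O(s)$ samples and makes $O(s^3C^2/\delta^2)$ queries to each.

Likewise, an $(s,C)$-protocol that is an $(\eps_1,\eps_2)$-tolerant test for an index-invariant property, with $\eps_1\ge\delta$, yields an $(\eps_1-\delta,\eps_2+\delta)$-tolerant test with these sample and query bounds.
\end{theorem}

\begin{proof}
Let $\Pi$ be the protocol, and let the rows of $X$ be $s$ independent samples from $\mu$. Let $\widetilde\mu$ be the distribution of a blurred sample, so that $\dem(\mu,\widetilde\mu)\le\delta$. Given the random permutation $\pi$, the output $\Pi^\delta(X)$ is distributed as the output of $\Pi$ on $\widetilde\mu_\pi$. Since $|F(\widetilde\mu_\pi)-F(\mu)|\le\delta$, it is within $\eps+\delta$ of $F(\mu)$ with probability at least $2/3$.

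By Theorem~\ref{thm:sim}, $\textsf{Coalesce}(\Pi,\delta,1/12)$ achieves the same accuracy with probability at least $7/12$. Return the median of a constant number of independent runs. For a tolerant test, use the same argument with $F=\dem(\cdot,\calP)$ and a majority vote.
\end{proof}

The same reasoning applies to a fixed matrix, since blurring replaces at most $\delta n$ of its columns.

\begin{corollary}[Lifting for symmetric functions]\label{cor:lifting}
Let $f$ be a real function of binary $s\times n$ matrices that is invariant under permuting the columns, and changes by at most $1/n$ when one column is replaced. Suppose that $s$ parties, each holding a row, can approximate $f$ up to $\eps$ with probability $2/3$ on every input, using $C\ge s$ bits. Then $f$ can be approximated up to $\eps+\delta$ with probability $2/3$ by reading $O(s^3C^2/\delta^2)$ columns.
\end{corollary}

Conversely, $m$ columns can be broadcast with $sm$ bits. So the two costs agree up to a polynomial in themselves, $s$ and $1/\delta$, and an additive $\delta$ in the accuracy.

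\section{From a testing protocol to distance estimation}\label{sec:test}

We return to bits in $\zo$, and prove the following theorem.

\begin{theorem}\label{thm:test}
If an index-invariant property $\calP$ has an $(s,C)$-protocol that is an $\eps$-test, then for every $\delta\in(0,1)$ it has a non-adaptive $(\eps+\delta)$-estimator that makes $\exp(2^{O(C)}\mathrm{poly}(1/\delta))$ queries.
\end{theorem}

Throughout this section $F=\dem(\cdot,\calP)$, and
\[\Lambda=3s2^C,\qquad T=\lceil\Lambda^2/\delta^2\rceil,\qquad r=T+1,\qquad H=(4r+3)^r,\qquad K=\lceil(3H/\delta)^r\rceil.\]

\subsection{Envelopes}

\begin{definition}[Envelope]
An \emph{envelope} is a function on $\zo^n$ of the form
\[e(x)=\min_{y\in\zo^n}\{d_H(x,y)+\Gamma(Ly)\},\]
where $L\in\zo^{r\times n}$ and $\Gamma:\mathbb Z^r\to\mathbb R$ is arbitrary.
\end{definition}

\begin{lemma}\label{lem:envelopes}
There is a family $\calE$ of $2^{O(nT)}$ envelopes such that for all distributions $\mu,\mu'$,
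\[|F(\mu)-F(\mu')|\le\eps+2\delta+\max_{e\in\calE}\Big|\E_\mu[e]-\E_{\mu'}[e]\Big|.\]
\end{lemma}

\begin{proof}
As $\calP$ is index-invariant, we may assume that the protocol starts by applying a shared uniformly random permutation to all strings. We also pad its trees to have exactly $2^C$ leaves. For an outcome $\omega$ of the coins, let $S_{\omega,\tau,1}\times\cdots\times S_{\omega,\tau,s}$ be the product set of the leaf $\tau$, where $S_{\omega,\tau,i}$ consists of the strings consistent with the messages of party $i$.

Let $\Phi(y)$ be the function $(\omega,\tau,i)\mapsto\mathbf 1[y\in S_{\omega,\tau,i}]$, viewed as a vector in $L^2$ with $\tau$ and $i$ uniform. There are finitely many deterministic protocols with binary output, so we may take this space to be finite-dimensional. We have $\|\Phi(y)\|\le1$, and $\langle\Phi(y),\Phi(y')\rangle$ is unchanged when one permutation is applied to both $y$ and $y'$.

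Write $\Phi(\nu)=\E_{y\sim\nu}[\Phi(y)]$. The acceptance probability on $\nu$ is $\acc(\nu)=\E_\omega\sum_{\tau\text{ accepting}}\prod_i\nu(S_{\omega,\tau,i})$, and hence
\[|\acc(\nu)-\acc(\sigma)|\le\E_\omega\sum_{\tau,i}|\nu(S_{\omega,\tau,i})-\sigma(S_{\omega,\tau,i})|\le\frac\Lambda3\,\|\Phi(\nu)-\Phi(\sigma)\|.\]
Define
\[\Delta(\mu)=\min_{\sigma\in\calP}\min_\nu\big\{\dem(\mu,\nu)+\Lambda\|\Phi(\nu)-\Phi(\sigma)\|\big\}.\]
We claim that $F(\mu)-\eps\le\Delta(\mu)\le F(\mu)$. The upper bound follows by taking $\nu=\sigma$. For the lower bound we may assume that the second summand is less than $1$. Then $\acc(\nu)>1/3$, so $F(\nu)\le\eps$ and $\dem(\mu,\nu)\ge F(\mu)-\eps$.

Write $\Lambda\|z\|=\max_{\|h\|\le\Lambda}\langle h,z\rangle$, and apply the minimax theorem to $h$ and to the coupling of $\mu$ with $\nu$. This gives
\[\Delta(\mu)=\min_{\sigma\in\calP}\max_{\|h\|\le\Lambda}\Big\{\E_\mu[e_h]-\langle h,\Phi(\sigma)\rangle\Big\},\qquad e_h(x)=\min_y\{d_H(x,y)+\langle h,\Phi(y)\rangle\}.\]
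Consequently $|F(\mu)-F(\mu')|\le\eps+\max_{\|h\|\le\Lambda}|\E_\mu[e_h]-\E_{\mu'}[e_h]|$.

We now sparsify $h$ by the perceptron argument. Start with $h'=0$. As long as some $y$ has $|\langle h-h',\Phi(y)\rangle|>\delta$, add $\pm\delta\Phi(y)$ to $h'$, with the sign of this inner product. Each step decreases $\|h-h'\|^2$ by more than $\delta^2$, so there are at most $T$ steps. At the end $|e_h-e_{h'}|\le\delta$ everywhere.

Let $\calE$ consist of the functions $e_{h'}$ for all sums $h'=\delta\sum_t\pm\Phi(y^t)$ with at most $T$ terms. By invariance, for a fixed $y^t$ the product $\langle\Phi(y^t),\Phi(y)\rangle$ depends only on $|y|$ and $|y\wedge y^t|$. So $e_{h'}$ is an envelope, where the rows of $L$ are the all-ones string and the strings $y^t$, padded with zero rows.
\end{proof}

\subsection{An envelope varies in few directions}

\begin{lemma}\label{lem:directions}
Suppose that $n\ge rH/\delta$. For every envelope $e$ there are a partition of $[n]$ into at most $K$ parts, and a set $W$ of at most $K$ vectors in $[-1,1]^n$ that are constant on each part, such that for all $x,x'\in\zo^n$,
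\[e(x)-e(x')\le\max_{w\in W}\frac{\langle w,x-x'\rangle}n+2\delta.\]
\end{lemma}

The proof relies on the following repair lemma, whose argument follows~\cite{EW20}. We denote the columns of $L$ by $L_j$.

\begin{lemma}\label{lem:repair}
For all $L\in\zo^{r\times n}$ and $y,y'\in\zo^n$, there is $y''\in\zo^n$ with $Ly''=Ly'$ and $\|y-y''\|_1\le H\|Ly-Ly'\|_\infty$.
\end{lemma}

\begin{proof}
Let $b=Ly'-Ly$ and $\ell=\|b\|_\infty$. We may assume $\ell\ge1$. Let $S$ be a smallest set of indices whose flipping in $y$ changes $Ly$ by $b$, and let $a_j=\pm L_j$ be the effect of flipping $j\in S$. By minimality, no nonempty subfamily of the $a_j$ sums to zero.

The vectors $a_j-b/|S|$ sum to zero and have $\ell_\infty$-norm at most $2$. By Lemma~\ref{lem:steinitz} we can order $S$ so that the sum of the first $t$ vectors $a_j$ is within $2r$ of $tb/|S|$. Each of the $|S|$ nonempty partial sums is then within $2r+1$ of one of the points $ib/\ell$ with $i\in[\ell]$. These sums are distinct integer vectors, so $|S|\le\ell(4r+3)^r$.
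\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:directions}]
Consider the relaxation
\[\widehat e(x)=\min_{y'\in\zo^n}\Big\{\Gamma(Ly')+\frac1n\min_{y\in[0,1]^n}\big(\|x-y\|_1+H\|Ly-Ly'\|_\infty\big)\Big\}.\]
Clearly $\widehat e\le e$. For the converse, fix optimal $y'$ and $y$. The function $\|x-y\|_1$ is affine in $y\in[0,1]^n$. So we may take $y$ to be a vertex of the polytope obtained by fixing $Ly$, and then it has at most $r$ fractional entries. Setting them to the corresponding bits of $x$ does not increase $\|x-y\|_1$, and changes each entry of $Ly$ by at most $r$. Applying Lemma~\ref{lem:repair} to the rounded string shows that $e(x)\le\widehat e(x)+rH/n\le\widehat e(x)+\delta$.

By the minimax theorem, the minimum over $y$ in the definition of $\widehat e$ equals
\[\max_{\|z\|_1\le H}\{\psi_z(x)-\langle z,Ly'\rangle\},\qquad\text{where}\quad\psi_z(x)=\sum_{j=1}^n\min_{b\in\zo}\big(|x_j-b|+b\langle z,L_j\rangle\big).\]
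Hence $\widehat e(x)-\widehat e(x')\le\frac1n\max_z(\psi_z(x)-\psi_z(x'))$. Comparing the cases $x_j=0$ and $x_j=1$ shows that $\psi_z(x)-\psi_z(x')=\langle w_z,x-x'\rangle$, where $w_z(j)$ is $\langle z,L_j\rangle$ truncated to $[-1,1]$.

Partition $[n]$ according to $L_j$, which gives at most $2^r\le K$ parts. Let $W$ consist of the vectors $w_z$ for $z$ in a $\delta$-net of the $\ell_1$-ball of radius $H$, of size at most $(1+2H/\delta)^r\le K$. Since $\|w_z-w_{z'}\|_\infty\le\|z-z'\|_1$, passing to the net loses at most another $\delta$.
\end{proof}

\subsection{Regularity and sampling}

For a real matrix $A$ whose rows and columns are indexed by finite probability spaces $\Omega$ and $\Omega'$, define
\[\|A\|_K=\max_{f,g,S}\ \E_{a\in\Omega,\,b\in\Omega'}\big[A(a,b)\,S(f(a),g(b))\big],\]
where $f:\Omega\to[K]$, $g:\Omega'\to[K]$ and $S:[K]^2\to[-1,1]$. This is a seminorm, and $\|A\|_K\le\E|A|$. Randomized labelings $f,g$ do not increase the maximum, so the seminorm is unchanged when rows or columns are split into copies. If $|A|\le1$, then changing the measure on $\Omega'$ by $\eta$ in variation distance changes $\|A\|_K$ by at most $2\eta$.

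\begin{lemma}[Weak regularity]\label{lem:reg}
For every matrix $X$ with entries in $[0,1]$, its rows and columns can each be partitioned into at most $K_1=K^{\lceil1/\delta^2\rceil}$ parts, so that the matrix $\overline X$ of block averages satisfies $\|X-\overline X\|_K\le\delta$.
\end{lemma}

\begin{proof}
Start with the trivial partitions. If $f,g,S$ witness $\|X-\overline X\|_K>\delta$, refine the partitions by $f$ and $g$. The new matrix of averages differs from $\overline X$ by more than $\delta$ in $L^1$, and hence in $L^2$. By orthogonality $\E[\overline X^2]$ increases by more than $\delta^2$, which can happen at most $1/\delta^2$ times.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sampling}
There is an absolute constant $c\ge2$ such that the following holds. If $|A|\le1$ and $A'$ consists of $m\ge(2K/\delta)^c$ independently drawn columns of $A$, with uniform weights, then $\E\|A'\|_K\le\|A\|_K+\delta$. The same holds for rows.
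\end{lemma}

\begin{proof}
Let $b_1,\ldots,b_m$ be the columns drawn, and let $f,g,S$ attain $\|A'\|_K$. We may take $S$ to be $\pm1$-valued. Choose $t=\lceil(8K/\delta)^2\rceil$ independent uniform positions in $[m]$. Let $f'(a)$ be the first label $\ell$ that maximizes the average of $A(a,b_i)S(\ell,g(i))$ over the chosen positions $i$. For each $a$ and $\ell$, this average differs in expectation by at most $1/\sqrt t$ from the average over all of $[m]$. So for some choice of positions, replacing $f$ by $f'$ loses at most $2K/\sqrt t\le\delta/4$.

Call the $t$ positions, their labels and $S$ a \emph{description}. There are at most $(mK)^t2^{K^2}$ descriptions. Fix one in advance and condition on the columns at its positions, which determines $f'$. The best value that $f'$ and $S$ achieve on $A'$ is $\frac1m\sum_i\xi(b_i)$, where
\[\xi(b)=\max_\ell\E_a[A(a,b)S(f'(a),\ell)]\in[-1,1]\qquad\text{and}\qquad\E_b[\xi(b)]\le\|A\|_K.\]
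By Hoeffding's inequality, this value exceeds $\|A\|_K+t/m+\delta/4$ with probability at most $e^{-\delta^2m/32}$. For large $c$ we have $t/m\le\delta/4$, and the union bound over all descriptions is at most $\delta/4$. The lemma follows since $\|A'\|_K\le1$.
\end{proof}

\subsection{The plug-in estimator}

\begin{figure}[ht]
\begin{framed}
\noindent Procedure $\textsf{Plug-In}(\calP,\delta)$

\smallskip\noindent\textbf{Input:} Sample and query access to a distribution $\mu$ over $\zo^n$.

\noindent\textbf{Output:} An estimate of $F(\mu)$.
\begin{enumerate}
\item Let $m=\lceil(2K_1/\delta)^c\rceil$. If $n<m/\delta$, read $O(nT/\delta^2)$ samples in full, and \textbf{return} the value of $F$ on their empirical distribution.
\item Draw $m$ samples $x^1,\ldots,x^m$ and $m$ independent uniform indices $j_1,\ldots,j_m$. Query the matrix $Y(i,l)=x^i_{j_l}$.
\item Fix $\phi:[n]\to[m]$ whose fibers differ in size by at most one, and let $Y^\phi(i,j)=Y(i,\phi(j))$.
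\item \textbf{Return} $F(\mu')$, where $\mu'$ is the distribution of a uniformly random row of $Y^\phi$.
\end{enumerate}
\end{framed}
\caption{The \textsf{Plug-In} procedure.}\label{fig:plugin}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We show that \textsf{Plug-In} (Figure~\ref{fig:plugin}) is an $(\eps+31\delta)$-estimator, and the theorem follows by rescaling $\delta$. Since $s\le C$, we have $\ln m=2^{O(C)}\mathrm{poly}(1/\delta)$, which gives the query bound in both branches.

Suppose that $n<m/\delta$. Every envelope is $1$-Lipschitz with respect to $d_H$, so its values lie in an interval of length $1$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the empirical means of all members of $\calE$ are accurate up to $\delta$. Lemma~\ref{lem:envelopes} then bounds the error by $\eps+3\delta$.

Suppose that $n\ge m/\delta$, and note that $m\ge K\ge rH$. Let $X$ be the matrix with rows $x\sim\mu$, uniform columns $j\in[n]$ and entries $x_j$. Take $\overline X$ from Lemma~\ref{lem:reg}, and let $\overline Y$ be its submatrix on the sampled rows and columns. Two applications of Lemma~\ref{lem:sampling} give $\E\|Y-\overline Y\|_K\le3\delta$. The image of the uniform distribution under $\phi$ is within $m/n\le\delta$ of uniform, so $\E\|Y^\phi-\overline Y^\phi\|_K\le5\delta$.

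The empirical distributions of the row parts and of the column parts each have expected variation distance at most $\sqrt{K_1/m}\le\delta$ from the true ones. Couple the rows of $X$ with those of $Y^\phi$, and permute the columns of $Y^\phi$, so that the parts agree as often as possible. The permutation does not change $F(\mu')$. The two matrices are now defined on a common space, and $\overline X$ and $\overline Y^\phi$ differ on an expected measure of at most $3\delta$. By the triangle inequality,
\[\E\|X-Y^\phi\|_K\le\delta+3\delta+5\delta=9\delta.\]

For $e\in\calE$, apply Lemma~\ref{lem:directions} to each pair of coupled rows, in either order. Label the pair by the maximizing $w\in W$, and label each column by its part in that lemma. This shows that $|\E_\mu[e]-\E_{\mu'}[e]|\le\|X-Y^\phi\|_K+2\delta$, where $\mu'$ is taken after the permutation. By Lemma~\ref{lem:envelopes},
\[|F(\mu)-F(\mu')|\le\eps+4\delta+\|X-Y^\phi\|_K.\]
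By Markov's inequality, this is at most $\eps+31\delta$ with probability at least $2/3$.
\end{proof}

\section{Lower bounds and a characterization of testability}\label{sec:lower}

Both of our lower bounds use the following birthday argument.

\begin{lemma}\label{lem:birthday}
Let $\mu_0=(1-\eta)\nu_0+\eta\nu_1$, where $\eta\in(0,1]$, satisfy $\dem(\mu_0,\calP)>\eps_0$, and let $Q\le\eps_0n/3$. Suppose that for every set $I$ of $Q$ indices, and every empirical distribution $\widehat\nu$ of $M$ strings from the support of $\nu_1$, the distribution $(1-\eta)\nu_0+\eta\widehat\nu$ can be coupled with a member of $\calP$ so that the coupled strings agree outside $I$. Then every $\eps_0$-test for $\calP$ makes $\Omega(\min\{\sqrt M,n/Q\})$ queries, and every $(\eps_0/3)$-estimator takes $\Omega(\sqrt M)$ samples, even if it reads them in full.
\end{lemma}

\begin{proof}
Let $\widehat\nu$ be the empirical distribution of $M$ independent draws from $\nu_1$, and let $\mu_1=(1-\eta)\nu_0+\eta\widehat\nu$. A sequence of $q$ samples from the random distribution $\mu_1$ can be coupled with $q$ samples from $\mu_0$ so that they agree unless one of the $M$ draws is used twice. This has probability at most $q^2/M$. Since $\dem(\mu_1,\calP)\le\eps_0/3$, an $(\eps_0/3)$-estimator distinguishes the two cases, which proves the second claim.

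Now choose $I$ uniformly at random and let $\mu_2\in\calP$ be the corresponding modification of $\mu_1$. An algorithm with $q$ queries involves at most $q$ samples. When it runs on $\mu_1$ its queries are independent of $I$, and so meet $I$ with probability at most $qQ/n$. Otherwise it behaves identically on $\mu_2$. A test must therefore satisfy $q^2/M+qQ/n\ge1/3$.
\end{proof}

\subsection{A doubly exponential gap for testing protocols}

\begin{theorem}\label{thm:lower}
For every $k\ge4$ there is an index-invariant property $\calP$ such that the following hold.
\begin{enumerate}
\item For every $\eps\in(0,1)$ and $n\ge n_0(k,\eps)$, it has an $\eps$-test that communicates $O(k\log^2k/\eps^2)$ bits.
\item For every large enough multiple $n$ of $2^k$, every $\frac1{25}$-test for it makes $2^{\Omega(2^k)}$ queries, and every $\frac1{75}$-estimator takes $2^{\Omega(2^k)}$ samples.
\end{enumerate}
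\end{theorem}

\begin{proof}
Let $M=\lfloor2^{2^k/10}\rfloor$. A \emph{list} is a set $\calL$ of at most $M$ functions $\zo^k\to\zo$. A \emph{tag} is either a number $t\in[k]$, or a pair $(\calL,f)$ with $f\in\calL$. Let $Q$ be the number of tags, and identify the tags with the residues modulo $Q$. The tag of a string $x$ is $|x|\bmod Q$. Note that $Q$ depends only on $k$, and that a string can be given any tag by overwriting any prescribed set of $Q$ indices. The \emph{name} of a string is its tag if this lies in $[k]$, and is $*$ otherwise.

Given a coloring $c:[n]\to\zo^k$, the \emph{ideal string} of the tag $t$ is $(c(j)_t)_{j\in[n]}$, and that of the tag $(\calL,f)$ is $(f(c(j)))_{j\in[n]}$. For $n\ge Q$, we put $\mu$ in $\calP$ if there are a coloring $c$ and a list $\calL$ such that:
\begin{itemize}
\item the name $*$ has probability $1/2$, and every other name has probability $1/(2k)$;
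\item every string in the support with name $*$ has a tag whose list is $\calL$;
\item every string in the support differs from the ideal string of its tag in at most $Q$ indices.
\end{itemize}
This set is compact and index-invariant. For $n<Q$ we put all distributions in $\calP$.

\medskip\noindent\emph{The protocol.}
First, $O(k\log k+k/\eps^2)$ parties announce their names. The protocol rejects unless all names occur and their empirical distribution is within $\eps/8$ of the required one. The first parties with the names $1,\ldots,k$ are the \emph{referees}. They define a coloring $c$, in which $c(j)$ consists of their $j$-th bits. The first party with name $*$ defines a list $\calL$.

Then $\lceil16/\eps\rceil$ rounds follow. Each uses a new party, a shared uniform index $j$, and a shared uniformly random function from lists to $\zo$. The referees announce $c(j)$, and the owner of $\calL$ announces its hash bit. The new party rejects if its tag contains a list with a different hash bit, or if its $j$-th bit differs from that of the ideal string of its tag. The total communication is $O(k\log^2k/\eps^2)$.

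\medskip\noindent\emph{Completeness.}
If $\mu\in\calP$, the first stage is passed with probability at least $0.9$. The coloring of the referees differs from the one witnessing $\mu\in\calP$ in at most $kQ$ indices. So each round rejects with probability at most $(k+1)Q/n$, and for large $n$ the protocol accepts with probability at least $2/3$.

\medskip\noindent\emph{Soundness.}
Suppose that $\mu$ is accepted with probability more than $1/3$. Then its name distribution is within $\eps/4$ of the required one. Moreover, for some outcome $(c,\calL)$ of the first stage, a round rejects with probability at most $\eps/8$. Call a string \emph{foreign} if its tag contains a list other than $\calL$. A foreign string rejects with probability at least $1/2$. Any other string rejects with probability equal to its distance from its ideal string.

Assign to each foreign string some tag with the list $\calL$, and to every other string its own tag. Replace each string by one that has the assigned tag and is within $Q$ bits of the corresponding ideal string. This costs at most $\eps/4+Q/n$. Moving mass at most $\eps/4$ between the names then produces a member of $\calP$. Hence $\dem(\mu,\calP)\le\eps$ for large $n$.

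\medskip\noindent\emph{The lower bound.}
Fix a coloring with equal color classes. Let $\nu_0$ be uniform over the ideal strings of $1,\ldots,k$, let $\nu_1$ be the distribution of $(f(c(j)))_j$ for a uniformly random function $f$, and let $\mu_0=(\nu_0+\nu_1)/2$.

Every member of $\calP$ is supported within distance $Q/n$ of at most $M+k$ strings. By Hoeffding's inequality, a sample from $\nu_1$ is within $1/5$ of one of them with probability at most $(M+k)e^{-0.18\cdot2^k}\le1/2$. Therefore $\dem(\mu_0,\calP)\ge\frac14(\frac15-\frac Qn)>\frac1{25}$ for large $n$. On the other hand, any $M$ functions form a list, and the appropriate tags can be written into any set of $Q$ indices. Lemma~\ref{lem:birthday} now gives the second item.
\end{proof}

\subsection{Samples that are read in full}

The bound on communication in Theorem~\ref{thm:test} cannot be replaced by a bound on the number of samples.

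\begin{theorem}\label{thm:unbounded}
There is an index-invariant property that has, for every $\eps$ and $n$, an $\eps$-test that reads $O(1/\eps^2)$ samples in full, while every $\frac1{120}$-test for it makes $\Omega(n^{1/6})$ queries, and every $\frac1{360}$-estimator takes $\Omega(n^{1/6})$ samples.
\end{theorem}

\begin{proof}
Let $b(\mu)$ be the probability that $|x\wedge y|$ is odd for independent $x,y\sim\mu$, and let $\calP=\{\mu:b(\mu)\le1/4\}$. Replacing a sample by the zero string with probability $\eps$ multiplies $b$ by $(1-\eps)^2$. As $(1-\eps)^2(1+2\eps)\le1$, every $\mu$ at distance more than $\eps$ from $\calP$ has $b(\mu)>1/4+\eps/2$. So estimating $b$ from $O(1/\eps^2)$ pairs gives an $\eps$-test.

We claim that the uniform distribution is far from every $\sigma\in\calP$. We have $\sum_{x,y}\sigma(x)\sigma(y)(-1)^{|x\wedge y|}\ge1/2$. Let $B=\{x:\sigma(x)>2^{-n/2}/8\}$. The matrix $((-1)^{|x\wedge y|})_{x,y}$ has operator norm $2^{n/2}$, so the pairs with $x,y\notin B$ contribute at most $1/8$. Hence $\sigma(B)\ge3/16$. Since $|B|\le8\cdot2^{n/2}$, a uniform string is within $1/20$ of $B$ with probability at most $8\cdot2^{n/2}e^{-0.405n}=o(1)$. The distance is therefore at least $(3/16-o(1))/20$, which exceeds $1/120$ for large $n$.

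Let $M=\lfloor n^{1/3}\rfloor$ and $Q=M^2$. Given $M$ strings and $Q$ indices, set these indices to zero in all the strings. Allot one of the indices to each pair of strings, and set it to one in both if their intersection is odd. The resulting empirical distribution has $b\le1/M\le1/4$. Apply Lemma~\ref{lem:birthday} with $\eta=1$ and $\nu_1$ uniform.
\end{proof}

For estimators, in contrast, a bound on the number of samples is enough.

\begin{lemma}\label{lem:full}
If an admissible parameter $F$ has an $\eps$-estimator that reads $s$ samples in full, then it has a $(2\eps+\delta)$-estimator that makes $2^{O(s^2)}/\delta^2$ queries.
\end{lemma}

\begin{proof}
Amplify the success probability to $0.99$ using $s'=O(s)$ samples. Let $\widehat\mu$ be the empirical distribution of $N=100s'^2$ samples from $\mu$, and consider a run of the estimator on $\widehat\mu$. With probability at least $0.99$ it draws none of the $N$ samples twice, and conditioned on this its input consists of independent samples from $\mu$. So with probability at least $0.97$ its output is within $\eps$ of both $F(\mu)$ and $F(\widehat\mu)$, in which case $|F(\mu)-F(\widehat\mu)|\le2\eps$.

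By querying $O(2^N/\delta^2)$ random columns of the $N\times n$ matrix of samples, we learn the distribution of its columns up to variation distance $\delta/2$, with probability at least $0.99$. Choose any $N\times n$ matrix whose column distribution is within $\delta/2$ of the estimate. After a permutation, it agrees with the true matrix in all but $\delta n$ columns. Return the value of $F$ on the empirical distribution of its rows.
\end{proof}

\begin{corollary}\label{cor:char}
For an index-invariant property $\calP$ the following are equivalent. Each item is required for every $\eps>0$, and ``constant'' means bounded by a function of $\eps$ that does not depend on $n$.
\begin{enumerate}
\item $\calP$ has an $\eps$-test with a constant number of queries.
\item $\calP$ has an $\eps$-estimator with a constant number of queries.
\item $\calP$ has an $\eps$-test with constant communication.
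\item $\calP$ has an $\eps$-estimator with constant communication.
\item $\calP$ has an $\eps$-estimator that reads a constant number of samples in full.
\end{enumerate}
Having an $\eps$-test that reads a constant number of samples in full, for every $\eps>0$, is a strictly weaker condition.
\end{corollary}

\begin{proof}
The implications $2\Rightarrow1\Rightarrow3$ and $2\Rightarrow4\Rightarrow5$ follow from the definitions. Theorem~\ref{thm:test} gives $3\Rightarrow2$, and Lemma~\ref{lem:full} gives $5\Rightarrow2$. (The resulting implication $1\Rightarrow2$ is the theorem of~\cite{CFG24}.) The last condition follows from item 1, and by Theorem~\ref{thm:unbounded} it does not imply it.
\end{proof}

\begin{thebibliography}{GSTW23}

\bibitem[ACT20]{ACT20} J.~Acharya, C.~L. Canonne and H.~Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Transactions on Information Theory}, 2020.

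\bibitem[AFKK03]{AFKK03} N.~Alon, W.~Fernandez de la Vega, R.~Kannan and M.~Karpinski. Random sampling and approximation of MAX-CSPs. \emph{Journal of Computer and System Sciences}, 2003.

\bibitem[BBM12]{BBM12} E.~Blais, J.~Brody and K.~Matulef. Property testing lower bounds via communication complexity. \emph{Computational Complexity}, 2012.

\bibitem[BGM$^+$16]{BGM16} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{STOC}, 2016.

\bibitem[CFG$^+$23]{CFG23} S.~Chakraborty, E.~Fischer, A.~Ghosh, G.~Mishra and S.~Sen. Testing of index-invariant properties in the huge object model. In \emph{COLT}, 2023.

\bibitem[CFG$^+$24]{CFG24} S.~Chakraborty, E.~Fischer, A.~Ghosh, A.~Levi, G.~Mishra and S.~Sen. Testing vs estimation for index-invariant properties in the huge object model. arXiv:2412.02235, 2024.

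\bibitem[CFK$^+$19]{CFK19} A.~Chattopadhyay, Y.~Filmus, S.~Koroth, O.~Meir and T.~Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.

\bibitem[CG18]{CG18} A.~Chiesa and T.~Gur. Proofs of proximity for distribution testing. In \emph{ITCS}, 2018.

\bibitem[Cha19]{Cha19} A.~Chailloux. A note on the quantum query complexity of permutation symmetric functions. In \emph{ITCS}, 2019.

\bibitem[CR12]{CR12} A.~Chakrabarti and O.~Regev. An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM Journal on Computing}, 2012.

\bibitem[CS26]{CS26} G.~Carenini and C.~Seth. Testing implies distance estimation with polynomial loss. arXiv:2611.04276, 2026.

\bibitem[DGKR19]{DGKR19} I.~Diakonikolas, T.~Gouleakis, D.~M. Kane and S.~Rao. Communication and memory efficient testing of discrete distributions. In \emph{COLT}, 2019.

\bibitem[EW20]{EW20} F.~Eisenbrand and R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. \emph{ACM Transactions on Algorithms}, 2020.

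\bibitem[FF06]{FF06} E.~Fischer and L.~Fortnow. Tolerant versus intolerant testing for Boolean properties. \emph{Theory of Computing}, 2006.

\bibitem[FK99]{FK99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.

\bibitem[FN07]{FN07} E.~Fischer and I.~Newman. Testing versus estimation of graph properties. \emph{SIAM Journal on Computing}, 2007.

\bibitem[GGR98]{GGR98} O.~Goldreich, S.~Goldwasser and D.~Ron. Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 1998.

\bibitem[GKK$^+$08]{GKK08} D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz and R.~de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. \emph{SIAM Journal on Computing}, 2008.

\bibitem[GKS16]{GKS16} B.~Ghazi, P.~Kamath and M.~Sudan. Communication complexity of permutation-invariant functions. In \emph{SODA}, 2016.

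\bibitem[GPW20]{GPW20} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{SIAM Journal on Computing}, 2020.

\bibitem[GR23]{GR23} O.~Goldreich and D.~Ron. Testing distributions of huge objects. \emph{TheoretiCS}, 2023.

\bibitem[GS80]{GS80} V.~S. Grinberg and S.~V. Sevast'yanov. Value of the Steinitz constant. \emph{Functional Analysis and Its Applications}, 1980.

\bibitem[GSTW23]{GSTW23} U.~Girish, M.~Sinha, A.~Tal and K.~Wu. Fourier growth of communication protocols for XOR functions. In \emph{FOCS}, 2023.

\bibitem[HLPS19]{HLPS19} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019.

\bibitem[HY26]{HY26} Y.~Huang and Z.~Ye. Quantum advantage of permutation-invariant functions in communication complexity. arXiv:2609.40116, 2026.

\bibitem[Jay09]{Jay09} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{RANDOM}, 2009.

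\bibitem[Kin82]{Kin82} J.~F.~C. Kingman. The coalescent. \emph{Stochastic Processes and their Applications}, 1982.

\bibitem[LS09]{LS09} N.~Linial and A.~Shraibman. Lower bounds in communication complexity based on factorization norms. \emph{Random Structures \& Algorithms}, 2009.

\bibitem[Mor58]{Mor58} P.~A.~P. Moran. Random processes in genetics. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 1958.

\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[PRR06]{PRR06} M.~Parnas, D.~Ron and R.~Rubinfeld. Tolerant property testing and distance approximation. \emph{Journal of Computer and System Sciences}, 2006.

\bibitem[Zha12]{Zha12} M.~Zhandry. How to construct quantum random functions. In \emph{FOCS}, 2012.

\end{thebibliography}

\end{document}
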